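# A Three-Halves Scaling Law for Optimized Spatially-Coupled LDPC Ensembles on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling law of Olmos and Urbanke predicts that regular spatially-coupled LDPC codes have a waterfall error exponent that is quadratic in the gap to the threshold. We determine, up to constant factors, the best exponent that can be reached on the binary erasure channel by optimizing the degree distributions and the coupling pattern. We consider unpunctured ensembles that have the same distribution at all positions and whose sockets are matched at random at each position. For $M$ bits per position, a fixed coupling width $w\ge2$ and a small gap $\Delta$ to capacity, the best exponent is of order $wM\Delta^{3/2}$. An explicit irregular ensemble attains this order, with an error bound valid for every $M$. Conversely, as $M\to\infty$, no ensemble in the class with chain length at least $w/\Delta$ and average variable degree at most $\exp(\Delta^{-1/2})$ has an exponent of larger order.

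## I. Introduction

A spatially-coupled low-density parity-check (SC-LDPC) code consists of $L$ positions of $M$ bits, with every parity check confined to $w$ consecutive positions [1], [2]. Such codes approach capacity under belief propagation when all their parameters grow [3], [4]. In an application the constraint length $wM$ is limited, and one needs to know how fast the error probability falls with it.

Olmos and Urbanke [5] studied this question for a regular ensemble on the binary erasure channel (BEC). Extending the method of [6], they modeled the number of degree-one check nodes during peeling decoding by an Ornstein-Uhlenbeck process. Up to polynomial factors, their estimate of the block error probability is

$$P_B\approx L\exp\left(-\tfrac12\alpha^2M\Delta_\epsilon^2\right),\tag{1}$$

where $\Delta_\epsilon$ is the gap to the threshold and $\alpha$ depends on the degrees and the coupling pattern. The model was later adapted to protographs [7] and refined to cover window decoding [8]; see [9] for a recent survey.

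The paper [5] ends with a design problem. It asks whether thresholds close to capacity are compatible with good values of the other scaling parameters, and how these parameters trade off. In its tables, $\alpha$ decreases as the degrees grow at a fixed rate. Irregular degrees are known to speed up the decoding wave [10], but to our knowledge neither an improvement on the quadratic form of (1) nor a limit on what degree optimization can achieve has been established for these ensembles.

We solve the design problem, up to constant factors, for a class that contains the $(l,r,L)$ ensemble of [5], the smoothed ensemble of [3], and their irregular and non-uniformly coupled versions. The class does not contain protograph or punctured ensembles. Let the design rate be within $\Delta$ of capacity, and let $P_W$ be the probability of a waterfall failure, meaning that some position retains at least $\Delta M$ erasures. For fixed $w\geq2$ and small $\Delta$ we prove two statements, with constants $c,C$ that depend only on the channel.

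1. An explicit ensemble with average degree $O(\ln^2(1/\Delta))$ satisfies $\mathbb E[P_W]\le L\Delta^{-2}\exp(-cwM\Delta^{3/2})$ for all $L$ and $M$ (Theorem 1).
2. In every ensemble of the class with $L\ge w/\Delta$ and average variable degree at most $\exp(\Delta^{-1/2})$, almost all codes satisfy $P_W\ge\exp(-CwM\Delta^{3/2})$ as $M\to\infty$ (Theorem 2).

Thus the quadratic law is not the limit of spatial coupling. After its error floor is removed, the first ensemble gives codes that couple only neighboring positions and have vanishing block error probability at a gap $O((\ln M/M)^{2/3})$ to capacity. Block codes of length $M$ need a gap of order $M^{-1/2}$ under any decoder [11]. On the other hand, no ensemble covered by Theorem 2 reaches the exponent of convolutional codes under Viterbi decoding, which is linear in $\Delta$ [12].

The exponent $3/2$ has a simple heuristic explanation. If the variable and check degrees are matched, the decoder stays nearly critical for about $1/\Delta$ iterations. During this time a local surplus or shortage of degree-one checks diffuses over $w/\sqrt\Delta$ positions. The decoder therefore averages the channel over $wM/\sqrt\Delta$ bits, and a deviation of size $\Delta$ costs $\Delta^2$ per bit.

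Several of our tools come from earlier work. Matched heavy-tailed degrees were introduced in [13]. A decoding margin that varies along the process, and an outer code for the last erasures, are used in LT and Raptor codes [14], [15]. Our random graph has the form studied in [16], and we analyze it with Sellke's threshold construction [17]; peeling of Poisson hypergraphs is treated in [18]. Lemma 2 uses a random version of the sliding method [19]. The converse uses a coupled potential as in [20], views profiles as distribution functions as in [21], and explores the graph as in [22]. The two main new steps are Lemma 2, which applies even when the fluctuations of a single position are much larger than $\Delta$, and Lemma 4, which bounds the width of a stalled front uniformly over the degree distributions.

Section II defines the ensembles. Section III reduces peeling decoding to a random fixed-point inequality, and Section IV controls its fluctuations. Section V proves the scaling law and Section VI its optimality. Section VII lists open problems.

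## II. Construction of the SC-LDPC Code Ensembles

We fix the erasure probability $\epsilon\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $\epsilon$ and may change from line to line. The gap $\Delta$ is always assumed to be sufficiently small. How small may depend on $\epsilon$ and $w$, except in Section VI, where it depends only on $\epsilon$.

### A. The $(\nu,\rho,L,w)$ ensembles

A variable node at position $u$ has *type* $\mathbf d=(d_0,\dots,d_{w-1})$ if $d_j$ of its sockets are directed to position $u+j$. Its degree is $d=\sum_jd_j$. Let $\nu$ be a distribution on types with mean degree $l\in(0,\infty)$, and let $\nu_d$ be the total probability of degree $d$. Fix also a check degree distribution with mean $r\in(0,\infty)$ and edge-perspective generating function $\rho(x)$. Nodes of degree zero are allowed.

A $(\nu,\rho,L,w)$ *ensemble* is a family of random Tanner graphs, indexed by $M$, with the following properties.

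I) At each position, the numbers of variable nodes, check nodes and check sockets, divided by $M$, converge in probability to $1$, $l/r$ and $l$. The empirical distributions of the types and of the check degrees converge to the prescribed ones.

II) For each $k$, the variable sockets directed to position $k$ are as numerous as the check sockets there. Given all nodes and sockets, the two sets are joined by a uniformly random bijection, independently for each $k$.

III) The bits at positions $1,\dots,L$ are transmitted. All other bits are fixed to zero.

The $(l,r,L)$ ensemble of [5] has $w=l$ and the single type $(1,\dots,1)$. In the smoothed ensemble of [3] the types are multinomial.

The design rate is $1-l/r$, apart from the termination loss of order $w/L$. We say that the ensemble has *gap* $\Delta$ if $l/r\le\epsilon+\Delta$.

The peeling decoder (PD) repeatedly resolves an erased bit through a check node that has exactly one edge to the unresolved bits. Parallel edges are counted with multiplicity. For a given graph, $P_B$ is the probability that the PD leaves some bit unresolved, and $P_W\le P_B$ is the probability that it leaves at least $\Delta M$ bits unresolved at some position.

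### B. The matched ensemble

The construction is based on the function

$$h(z)=-\ln(1-e^{-z})=\sum_{j\ge1}\frac{e^{-jz}}{j},\qquad z>0,$$

which is convex and decreasing and satisfies $h(h(z))=z$. Put

$$\Delta_1=\Delta/6,\qquad a=\Delta_1^{5/4},\qquad b=\Delta_1^2,$$

and define $m$ by $M=(m/\epsilon)\sum_{j\ge1}e^{-aj}/j^2$. At every position we place independent Poisson numbers of the following nodes:

1. variable nodes of *weight* $j=1,2,\dots$, with mean number $(m/\epsilon)e^{-aj}/j^2$;
2. main check nodes of weight $t=1,2,\dots$, with mean number $me^{-bt}/t^2$;
3. extra check nodes of weight $t\in\{\frac14,\frac12,1,2,4,\dots\}$, $t\le1/a$, with mean number $\Delta_1mt^{-1/3}$.

Whenever $0\le k-u<w$, a variable node of weight $j$ at position $u$ and a check node of weight $t$ at position $k$ are joined by an independent Poisson number of edges with mean $jt/(wm)$. Bits outside positions $1,\dots,L$ are fixed to zero. We call this the *matched ensemble*.

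### C. Ensemble properties and design rate

Property I) follows from the law of large numbers. Given the nodes, the edges at check position $k$ form a Poisson number of independent pairs. Their two ends are independent, because the mean $jt/(wm)$ is a product. Permuting the check ends therefore preserves the law, which gives II).

We have $\sum_je^{-aj}/j^2=\pi^2/6-\int_0^ah=\pi^2/6-o(\Delta)$, and the mean number of check nodes per position is at most $m(\pi^2/6+8\Delta_1)$. Hence

$$l/r\le\epsilon+\Delta,\qquad \epsilon M/2\le m\le M .$$

The mean number of edges per position is $(m/\epsilon)h(a)\big(h(b)+\Delta_1\sum_tt^{2/3}\big)$, where the sum runs over the extra weights. Thus $l=O(\ln^2(1/\Delta))$.

## III. Peeling Decoding and Expected Graph Evolution

Sections III–V concern the matched ensemble.

### A. Independent thresholds

Condition on the variable nodes and on the erasure pattern. Let $S$ be a set of erased nodes and let $v\in S$. A check node *points to $v$ in $S$* if it has exactly one edge into $S$ and this edge ends at $v$. Let $\Lambda_v(S)$ be the expected number of such check nodes. Give the erased nodes independent exponential variables $\xi_v$ of mean one.

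**Lemma 1.** *The set left unresolved by the PD has the same law as a random set $S^*$ that satisfies $\xi_v>\Lambda_v(S^*)$ for all $v\in S^*$.*

*Proof.* Run the PD in parallel rounds, and let $S_0\supseteq S_1\supseteq\cdots$ be the unresolved sets. The neighborhoods of the check nodes form a Poisson process. The history $S_0,\dots,S_n$ depends only on the neighborhoods that point to a node in one of $S_0,\dots,S_{n-1}$.

A neighborhood that points to $v$ in $S_n$ but not in $S_{n-1}$ has at least two edges into each earlier set, so it has not been examined. These families of neighborhoods are disjoint for distinct $v$. Given the history, the nodes of $S_n$ therefore survive the next round independently, with probabilities $\exp(\Lambda_v(S_{n-1})-\Lambda_v(S_n))$, where $\Lambda_v(S_{-1})=0$.

By memorylessness, the recursion $S_{n+1}=\{v\in S_n:\xi_v>\Lambda_v(S_n)\}$ has the same transition law. Take $S^*$ to be its limit. ∎

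### B. A fixed-point inequality

Let $X_u$ be the total weight of $S^*$ at position $u$, divided by $m$, and let $\bar X_k=\frac1w\sum_{i=0}^{w-1}X_{k-i}$. A check node of weight $t$ at position $k$ points to a given node of weight $j$ in its range with probability $\frac{jt}{wm}e^{-t\bar X_k}$. For $v\in S^*$ of weight $j$ at position $u$ we obtain

$$\frac{\Lambda_v(S^*)}{j}=\frac1w\sum_{k=u}^{u+w-1}\Big[h(\bar X_k+b)+\Delta_1\sum_tt^{2/3}e^{-t\bar X_k}\Big].\tag{2}$$

Suppose that $\max_uX_u\le T$ for some $T\ge a$, and define

$$\omega(T)=a+\frac{\Delta_1}{5}\cdot\begin{cases}T^{-2/3},&T\le1,\\ e^{-T/4},&T>1.\end{cases}$$

The second term in the bracket of (2) is at least $\omega(T)-a$. To see this, keep the weight $t\in(\frac1{2T},\frac1T]$ if $T\le1$, and the weight $t=\frac14$ otherwise. Applying Jensen's inequality to the first term, we get from Lemma 1

$$a+\xi_v/j>h\big((PX)_u+b\big)+\omega(T),\tag{3}$$

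where $P$ is the $L\times L$ matrix with entries $P_{uu'}=(w-|u-u'|)_+/w^2$.

The pairs $(j,\tau)=(j,a+\xi_v/j)$ of the erased nodes at position $u$ form a Poisson process with intensity $(m/j)e^{-j\tau}d\tau$ on $\tau>a$. Extend this process to $\tau>0$ with the same intensity. Let $m\Phi_u(z)$ be the total weight of its points with $\tau>h(z)$, and put $\Phi_u(0)=0$. The processes $\Phi_u$ are independent and nondecreasing, and they have independent increments. By (3),

$$X_u\le\Phi_u\big(F((PX)_u)\big),\qquad F(Y)\doteq h\big(h(Y+b)+\omega(T)\big).\tag{4}$$

With $y=1-e^{-z}$, the mean number of points of weight $j$ counted by $\Phi_u(z)$ is $my^j/j^2$. Hence $\mathbb E[\Phi_u(z)]=z$, and $F$ describes the expected evolution. If $b$ and $\omega$ were zero, $F$ would be the identity. This is the sense in which the ensemble is matched.

We also need exponential moments. For $0\le\theta e^z\le\frac12$,

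$$\frac{d}{dz}\ln\mathbb E\,e^{m\theta\Phi_u(z)}=m\sum_j\frac{e^{\theta j}-1}{j}\,y^{j-1}(1-y)\le\frac{m\theta(1-y)}{e^{-\theta}-y}\le m\theta(1+2\theta e^z).\tag{5}$$

### C. Linearizing the expected evolution

Put $p=1-e^{-\omega(T)}$, so that $e^{-F(Y)}=p+(1-p)e^{-Y-b}$. Then $F'=1-pe^F$, and $F$ is increasing and concave. Define

$$z_T=F(T),\qquad\kappa=1-F'(T)=pe^{z_T},\qquad D=1-e^{-T}.$$

Since $\omega(T)\le1$, we have

$$p\ge\omega(T)/2,\qquad\kappa\ge p,\qquad\kappa\ge\frac{p}{p+e^{-T}}\ge\tfrac12\min\{1,pe^T\}.\tag{6}$$

It follows that $\kappa D\ge c\Delta_1^{17/12}\ge2b$ for all $T\ge a$. Moreover,

$$e^{z_T-T-b}=1-\kappa(1-e^{-T-b})\le e^{-\kappa D},$$

so $z_T\le T-\kappa D/2$. The tangent to $F$ at $T$ gives

$$F(Y)\le\min\big\{z_T,\ \kappa(T-D/2)+(1-\kappa)Y\big\},\qquad0\le Y\le T.\tag{7}$$

## IV. Fluctuations around the Expected Evolution

Without randomness, (4) and (7) would give $\max_uX_u\le T-D/2$. We cannot simply replace each $\Phi_u$ by its mean. When $M$ is of order $\Delta^{-3/2}$, the relative fluctuations of one position are of order $\Delta^{3/4}$, which is much larger than the margin. The next lemma shows that the relevant quantity is instead a Green function of the coupling matrix.

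**Lemma 2.** *Let $P$ be a symmetric nonnegative $L\times L$ matrix with row sums at most one. Let $0<\kappa<1$, $q=1-\kappa$ and*

$$G=\sum_{s\ge0}g_s,\qquad g_s=q^s\max_{u,u'}(P^s)_{uu'}.$$

*Let $\Phi_1,\dots,\Phi_L$ be independent nondecreasing processes with independent increments, values in $m^{-1}\mathbb Z$ and $\Phi_u(0)=0$. Suppose that for $z\le z'$ and $0\le\theta\le1/\sigma$,*

$$\ln\mathbb E\,e^{m\theta(\Phi_u(z')-\Phi_u(z))}\le m\theta(1+\sigma\theta)(z'-z).$$

*Given $H>0$ and $0<\delta\le1$, put $E=e^{-20}m\delta^3H/(2\sigma G)$. Then, with probability at least $1-4Le^{-E}/(\kappa E)$, every $X\in[0,\infty)^L$ with*

$$X_u\le\Phi_u\big(H+q(PX)_u\big)\quad\text{for all }u\tag{8}$$

*satisfies $\max_uX_u\le(1+2\delta)H/\kappa$.*

*Proof.* We build an increasing sequence of random vectors, and then slide any solution of (8) down along it. Vector inequalities are componentwise, and scalars are added to every component. Put $\eta=e^{-20}\delta^2H$ and

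$$U^0=0,\qquad U^{n+1}=\kappa\eta(n+1)+\Phi(H+qPU^n).$$

By induction, $Z^n=U^n-U^{n-1}$ is nonnegative.

*Step 1: the increments are small.* For $n\geq1$, the event that $U^1,\dots,U^n$ take given values depends on each $\Phi_u$ only up to the point $H+q(PU^{n-1})_u$. Given these values, the variables $Z_u^{n+1}-\kappa\eta$ are therefore independent increments over intervals of lengths $q(PZ^n)_u$. For a vector $f\ge0$ with $\sigma\|f\|_\infty\le1$, this gives

$$\mathbb E\big[e^{m\langle f,Z^{n+1}\rangle}\,\big|\,U^1,\dots,U^n\big]\le e^{m\kappa\eta\|f\|_1+m\langle\hat f,Z^n\rangle},\qquad\hat f=(1+\sigma\|f\|_\infty)qPf.\tag{9}$$

Similarly, $\ln\mathbb E\,e^{m\langle f,Z^1\rangle}\le m\|f\|_1\big(\kappa\eta+(1+\sigma\|f\|_\infty)H\big)$.

Let $\theta=\delta/(2\sigma G)$, let $f_0$ be $\theta$ times the $u$-th unit vector, and let $f_{s+1}=\hat f_s$. Then $f_s=\beta_s(qP)^sf_0$, where $\beta_0=1$ and

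$$\beta_{s+1}=\beta_s(1+\sigma\|f_s\|_\infty)\le\beta_s(1+\sigma\theta\beta_sg_s).$$

Hence $1/\beta_{s+1}\ge1/\beta_s-\sigma\theta g_s$. Summing gives $1/\beta_s\ge1-\delta/2$, so $\beta_s\le1+\delta$ and $\sigma\|f_s\|_\infty\le1$ for all $s$. Iterating (9),

$$\ln\mathbb E\,e^{m\theta Z_u^n}\le m\theta(1+\delta)(\eta+q^{n-1}H).$$

Since $m\theta\eta=E$, Markov's inequality shows that

$$Z^n_u\le(1+\delta)q^{n-1}H+3\eta+\kappa\eta n/4\tag{10}$$

fails with probability at most $e^{-E(1+\kappa n/4)}$. The sum of these probabilities over $u$ and $n\ge1$ is at most $4Le^{-E}/(\kappa E)$. Assume from now on that (10) holds for all $u$ and $n$.

*Step 2: sliding.* Let $\lambda=\ln(H/\eta)\ge20$ and $n_0=\lceil\lambda/\kappa\rceil\le2\lambda/\kappa$. For $n>n_0$ we have $q^{n-1}H\le\eta$, so

$$Z^n+Z^{n+1}\le10\eta+\kappa\eta(n+1)/2\le\kappa\eta(n+1).$$

Let $X$ satisfy (8). If $X\le U^n$ and $n>n_0$, then

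$$X\le\Phi(H+qPU^n)=U^{n+1}-\kappa\eta(n+1)\le U^{n-1}.$$

As $U^n\ge\kappa\eta n$, we have $X\le U^n$ for large $n$. Downward induction gives $X\le U^{n_0}$. Summing (10),

$$U^{n_0}\le\frac{(1+\delta)H+(6\lambda+\lambda^2)\eta}{\kappa}.$$

Finally, $(6\lambda+\lambda^2)\eta/H=(6\lambda+\lambda^2)e^{-\lambda}\le e^{-\lambda/2}\le\delta$. ∎

For the matrix $P$ of Section III, every entry of $P^s$ is at most the largest atom of a sum of $2s$ independent variables, each uniform on $w$ consecutive integers. This sum has a log-concave law with variance $s(w^2-1)/6$. For $w\ge2$ and $s\geq 1$, its largest atom is therefore at most $C/(w\sqrt s)$. Hence

$$G\le1+\frac{C}{w\sqrt\kappa}.\tag{11}$$

Without coupling we would have $G=1/\kappa$. The square root in (11) is the source of the exponent $3/2$.

## V. Scaling Law for the Matched Ensemble

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a $c>0$ with the following property. Let $w\ge2$ and $\Delta\le\Delta_0(\epsilon,w)$. The matched ensemble has gap $\Delta$ and average variable degree $O(\ln^2(1/\Delta))$. For all $L$ and $M$, the probability over the graph and the channel that the PD leaves more than $\Delta^{5/4}M$ bits unresolved at some position is at most*

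$$L\Delta^{-2}\exp\big(-c\,wM\Delta^{3/2}\big).\tag{12}$$

*In particular, (12) bounds $\mathbb E[P_W]$.*

*Proof.* The gap and the degree were computed in Section II-C. We lower a bound on $\max_uX_u$ in stages.

Every erased node has $\tau>a$, so $X_u\le\Phi_u(z)$ with $z=h(a)$. By (5) with $\theta=e^{-z}/4$ and Markov's inequality, $\max_uX_u\le T_0\doteq2h(a)$ except with probability $Le^{-ma/16}$.

Now fix $T\in[a,T_0]$. Apply Lemma 2 to the processes $\Phi_u(\min\{z,z_T\})$, with $\kappa$ as in Section III-C and

$$\sigma=2e^{z_T},\qquad H=\kappa(T-D/2),\qquad\delta=\frac{D}{8T}.$$

The moment condition is (5). If $\max_uX_u\le T$, then (4) and (7) give (8). Outside the exceptional event of the lemma, we conclude that

$$\max_uX_u\le T\quad\Longrightarrow\quad\max_uX_u\le(1+2\delta)(T-D/2)\le T-D/4.\tag{13}$$

Since $H/\sigma\ge pT/4$, the bounds (6) and (11) give

$$E\ge c\,m\,\delta^3T\min\big\{p,\ w\,p^{3/2}e^{T/2}\big\}.$$

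We distinguish two cases.

- If $T\le1$, then $\delta\ge1/13$ and $p\ge\Delta_1T^{-2/3}/10$. Thus $Tp^{3/2}\ge(\Delta_1/10)^{3/2}$, and $Tp\ge\Delta_1^{17/12}/10\ge w\Delta_1^{3/2}$.
- If $T>1$, then $\delta^3T\ge c/T^2$. We have $p^{3/2}e^{T/2}/T^2\ge c\Delta_1^{3/2}e^{T/8}/T^2\ge c\Delta_1^{3/2}$. Since $T_0=O(\ln(1/\Delta))$, we also have $p/T^2\ge a/(2T_0^2)\ge w\Delta_1^{3/2}$.

In both cases $E\ge E_0\doteq cwM\Delta^{3/2}$. Also $ma/16\ge E_0$. We may assume $E_0\ge1$, since otherwise (12) exceeds one.

The sequence $T_{i+1}=T_i-(1-e^{-T_i})/4$ falls from $T_0$ to below $a$ in $O(\ln(1/a))$ steps. Apply (13) at each step, and recall that $\kappa\ge a/2$. The total exceptional probability is at most

$$CLa^{-1}\ln(1/a)\,e^{-E_0}\le L\Delta^{-2}e^{-E_0}.$$

Outside these events, every position retains weight at most $am\le\Delta^{5/4}M$. Each variable node has weight at least one, so the theorem follows. ∎

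The remaining erasures form an error floor. A few additional checks inside each position remove it, as shown in Appendix B.

**Corollary 1.** *In the setting of Theorem 1, let $L\ge w/\Delta$, and suppose that $p_0=4L\Delta^{-2}\exp(-cwM\Delta^{3/2})<1$. Then there is an unpunctured binary LDPC code of length at least $LM/2$ and rate at least $1-\epsilon-3\Delta$ with $P_B\le p_0$. It has $L$ positions of at most $2M$ bits and $O(\ln^2(1/\Delta))$ edges per bit, and every check is confined to $w$ consecutive positions.*

For example, take $w=2$, $L=M$ and $\Delta=(C\ln M/M)^{2/3}$ with $C$ large. Then $P_B\to0$ as $M\to\infty$.

## VI. Optimality of the Scaling Law

We now return to general ensembles.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $C,\Delta_0>0$ with the following property. Let $\Delta\le\Delta_0$. Consider any $(\nu,\rho,L,w)$ ensemble with gap $\Delta$, $L\ge w/\Delta$ and $l\le\exp(\Delta^{-1/2})$. With probability tending to one as $M\to\infty$, a graph from the ensemble satisfies*

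$$P_B\ge P_W\ge\exp\big(-C\,wM\Delta^{3/2}\big).$$

We prove this by making the channel slightly worse on a short stretch of the chain, so that the decoder stalls there.

### A. Barriers for the peeling decoder

Let the erasure probability $\epsilon_{u,\mathbf d}$ depend on the position and the type, with $\epsilon_{u,\mathbf d}=0$ for $u\notin\{1,\dots,L\}$. Put $g(x)=1-\rho(1-x)$. For a sequence $y=(y_k)$ in $[0,1]$, define

$$y_u^{\mathbf d}=\prod_{j=0}^{w-1}y_{u+j}^{d_j},\qquad Q_k(y)=\frac1l\sum_{j,\mathbf d}\nu_{\mathbf d}\,d_j\,\epsilon_{k-j,\mathbf d}\;y_{k-j}^{\mathbf d}.\tag{14}$$

The ratio $Q_k(y)/y_k$ is a power series in $y$ with nonnegative coefficients and values in $[0,1]$. Density evolution is the map $y_k\mapsto g(Q_k(y)/y_k)$. The following lemma is proved in Appendix A.

**Lemma 3.** *Suppose that $y_k<g(Q_k(y)/y_k)$ whenever $y_k>0$. Then, with probability tending to one, the PD leaves at least $M\big(\sum_{\mathbf d}\nu_{\mathbf d}\epsilon_{u,\mathbf d}\,y_u^{\mathbf d}-o(1)\big)$ bits unresolved at each position $u$.*

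### B. A perturbed potential

If $\nu_0>\Delta/\epsilon$, the erased nodes of degree zero already make $P_W\to1$. So assume $\nu_0\le\Delta/\epsilon$. Then $l\ge1-\Delta/\epsilon$ and $r\ge l/(\epsilon+\Delta)>1$. In particular, $g$ is strictly increasing.

Let $n=\lceil\log_2(l/\Delta)\rceil\le2\Delta^{-1/2}$. Degrees $d\ge2^n$ have total probability at most $\Delta$. Until the end of Section VI-C, sums over types and degrees run over $1\le d<2^n$.

For $0\le i<n$, let $\mu_i$ be the probability of the class of degrees in $[2^i,2^{i+1})$, and put $A=\sum_i\sqrt{\mu_i}$. Then

$$\epsilon\sum_i\mu_i\ge\epsilon-2\Delta,\qquad\tfrac12\le A\le\sqrt n .$$

With $B=84/\epsilon$, define for $d$ in class $i$

$$\vartheta_d=\frac{B\Delta}{A\sqrt{\mu_i}}$$

if this number is at most $\min\{\epsilon,1-\epsilon\}$, and $\vartheta_d=0$ otherwise. The classes with $\vartheta_d=0$ contribute at most $Cn\Delta\le A/2$ to $A$. Hence $\sum_d\nu_d\vartheta_d\ge B\Delta/2$. Define

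$$\varphi_d(z)=\epsilon z+\vartheta_d\Big(\frac{z^2}2-\frac{z^3}3\Big),\qquad\varphi_d'(z)=\epsilon+\vartheta_dz(1-z).$$

The value $\varphi'_d(y_u^{\mathbf d})$ will be the perturbed erasure probability.

Let $\tilde g=(1-\Delta/l)g$ and $y_{\max}=\tilde g(1)$. For scalar $y\in[0,y_{\max}]$, put

$$\psi(y)=l\int_0^y\tilde g^{-1},\qquad\Psi(y)=\sum_d\nu_d\,\varphi_d(y^d),\qquad V=\psi-\Psi .$$

We have $\psi(y_{\max})=l\int_0^1(1-\tilde g)-l(1-y_{\max})$ and $l\int_0^1(1-\tilde g)\le l/r+\Delta$. The polynomial $\Psi$ satisfies $\Psi'\le l$ on $[0,1]$. Therefore

$$V(y_{\max})\le\frac lr+\Delta-\Psi(1)\le4\Delta-\frac{B\Delta}{12}\le-\frac{3\Delta}\epsilon .$$

We measure progress along a front by the strictly increasing function

$$\Gamma(y)=\frac1A\sum_i\sqrt{\mu_i}\,e^{-2^it(y)/4}\in(0,1),\qquad t(y)=1-y+2^{-n}.$$

Let $y_*$ minimize $V+\Delta\Gamma$ on $[0,y_{\max}]$. Then $V(y_*)\le-2\Delta/\epsilon$. Since $\psi\ge0$ and $\varphi_d(z)\le z$, we obtain

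$$\sum_d\nu_dy_*^d\ge\frac{2\Delta}\epsilon,\qquad V(y)-V(y_*)\ge\Delta\big(\Gamma(y_*)-\Gamma(y)\big).\tag{15}$$

### C. The width of a stalled front

**Lemma 4.** *Let $W=w\lceil2n+3+288A/\sqrt\Delta\,\rceil$. There is a nondecreasing sequence with $y_k=0$ for $k\le0$ and $y_k=y_*$ for $k\ge W$ such that $y_k\le\tilde g(\tilde Q_k/y_k)$ whenever $y_k>0$, where*

$$\tilde Q_k=\frac1l\sum_{j,\mathbf d}\nu_{\mathbf d}\,d_j\,\varphi_d'(y^{\mathbf d}_{k-j})\,y_{k-j}^{\mathbf d}.$$

*Proof.* Among the nondecreasing sequences with $y_k=0$ for $k\le0$ and $y_k=y_*$ for $k>W$, choose one that minimizes

$$\mathcal E(y)=\sum_{u\in\mathbb Z}\Big[\psi(y_u)-\sum_{\mathbf d}\nu_{\mathbf d}\,\varphi_d(y_u^{\mathbf d})-V(y_*)\mathbb 1\{u\ge1\}\Big].$$

Only finitely many terms are nonzero, and a minimizer exists by compactness.

*Step 1: deleting one position.* For $1\le k\le W$, let $\hat y$ be obtained by deleting the entry $y_k$ and shifting the later entries to the left. This sequence is admissible. We claim that for every type $\mathbf d$ of any degree $d\ge1$,

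$$\sum_u\big(\hat y_u^{\mathbf d}-y_u^{\mathbf d}\big)=y_*^d-y_k^d-R(\mathbf d),\qquad0\le R(\mathbf d)\le d(d-1)\,y_{k+w}^{d-2}\,\Pi_k,\tag{16}$$

where $\Pi_k=(y_k-y_{k-w})(y_{k+w}-y_k)$, and the upper bound is read as zero for $d=1$.

To prove (16), let $j_1,\dots,j_d$ be the offsets of the sockets. Let $K_1,\dots,K_d$ be independent, with $\Pr(K_e\le u)=y_u$ and $\Pr(K_e=\infty)=1-y_*$. Then $y_u^{\mathbf d}=\Pr(K\le u)$ for $K=\max_e(K_e-j_e)$.

Passing to $\hat y$ lowers by one every finite $K_e$ that exceeds $k$. The left side of (16) is thus the probability that $K$ is finite and every maximizing index $e$ has $K_e>k$. This event is contained in the event that $K$ is finite and some $K_e$ exceeds $k$, which has probability $y_*^d-y_k^d$.

On the difference of the two events, some $K_e$ exceeds $k$ while some maximizing index $e'$ has $K_{e'}\le k$. Then $K_e\in(k,k+w]$, $K_{e'}\in(k-w,k]$, and all the other variables are at most $k+w$. A union bound over $(e,e')$ proves (16).

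Apply (16) to $\mathbf d$, $2\mathbf d$ and $3\mathbf d$, which correspond to the three terms of $\varphi_d$. For the cubic term use only $R\ge0$. The inequality $\mathcal E(\hat y)\ge\mathcal E(y)$ becomes

$$V(y_k)-V(y_*)\le\sum_{\mathbf d}\nu_{\mathbf d}\Big[\epsilon R(\mathbf d)+\frac{\vartheta_d}2R(2\mathbf d)\Big]\le12e^3\,\Pi_k\sum_i\mu_i4^ie^{-2^it(y_{k+w})}.\tag{17}$$

Here we used that, for $d<2^n$, both $y^{d-2}$ (when $d\ge2$) and $y^{2d-2}$ are at most $e^{3-d\,t(y)}$.

*Step 2: the front is narrow.* Put $\zeta_s=\Gamma(y_*)-\Gamma(y_{sw})$. This sequence is nonincreasing and lies in $[0,1]$. Call $s\ge1$ a *jump* if $t(y_{(s+1)w})<t(y_{(s-1)w})/2$. Counting even and odd $s$ separately shows that there are at most $2(n+1)$ jumps.

Suppose that $s\geq1$ is not a jump and $\zeta_s>0$, and let $k=sw$. Then $k\le W$. For every scalar $y\in[y_{k-w},y_{k+w}]$ we have $t(y_{k+w})\ge t(y)/2$, so

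$$\Big(12e^3\sum_i\mu_i4^ie^{-2^it(y_{k+w})}\Big)^{1/2}\le16\sum_i\sqrt{\mu_i}\,2^ie^{-2^it(y)/4}=64A\,\Gamma'(y).$$

Together with (15) and (17), this gives

$$\Delta\,\zeta_s\le(64A)^2(\zeta_{s-1}-\zeta_s)(\zeta_s-\zeta_{s+1}).$$

Let $\chi_s=\sqrt{\zeta_{s-1}}-\sqrt{\zeta_{s+1}}$. The first difference on the right is at most $\chi_s^2+2\chi_s\sqrt{\zeta_s}$. The second is at most $\min\{\zeta_s,2\chi_s\sqrt{\zeta_s}\}$. Their product is therefore at most $5\chi_s^2\zeta_s$, and so $\chi_s\ge\sqrt\Delta/(144A)$.

Since $\sum_s\chi_s\le2$, there are at most $288A/\sqrt\Delta$ such indices $s$. By the choice of $W$, it follows that $y_W=y_*$.

*Step 3: the front is stalled.* Let $k$ be the first index of a run of equal positive entries. By Step 2, $k\le W$, so $y_k$ can be lowered slightly within the admissible set. Hence

$$0\ge\frac{\partial\mathcal E}{\partial y_k}=l\Big(\tilde g^{-1}(y_k)-\frac{\tilde Q_k}{y_k}\Big),$$

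which is the required inequality at $k$. The function $z\varphi_d'(z)$ is nondecreasing on $[0,1]$ because $\vartheta_d\le\epsilon$. Thus $\tilde Q_k$ is nondecreasing in $k$, and the inequality holds on the whole run. ∎

### D. Proof of Theorem 2

Reflecting the chain reverses every type and leaves $V$, $y_*$ and $W$ unchanged. Apply Lemma 4 to the ensemble and to its reflection. This gives a rising front and a falling front, which we join by a plateau of $2w$ entries equal to $y_*$.

The quantity $\tilde Q_k$ involves only entries at distance less than $w$ from $k$. The joined sequence $y$ therefore still satisfies the inequality of Lemma 4. Since $W\le CwA/\sqrt\Delta\le Cw\Delta^{-3/4}$, we can translate $y$ so that all positions $u$ with $y_u^{\mathbf d}>0$ for some $\mathbf d\ne0$ lie inside the chain.

For $1\le u\le L$, set $\epsilon_{u,\mathbf d}=\varphi_d'(y_u^{\mathbf d})$ if $1\le d<2^n$, and $\epsilon_{u,\mathbf d}=\epsilon$ otherwise. Then $Q_k(y)\ge\tilde Q_k$, and $\tilde g<g$ on $(0,1]$, so Lemma 3 applies. By (15), on this channel a position of the plateau retains at least $(2\Delta-o(1))M$ erasures with probability tending to one.

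It remains to bound the cost of the change of channel. By the law of large numbers, the log-likelihood ratio of the perturbed channel to the BEC($\epsilon$) is $M(I+o(1))$ with probability tending to one under the perturbed channel, where

$$I\le\frac1{\epsilon(1-\epsilon)}\sum_u\ \sum_{\mathbf d:\,1\le d<2^n}\nu_{\mathbf d}\,\vartheta_d^2\,\big[y_u^{\mathbf d}(1-y_u^{\mathbf d})\big]^2 .$$

Fix $u$, and let $y_-$ and $y_+$ be the smallest and largest of $y_u,\dots,y_{u+w-1}$. For a degree in class $i$,

$$y_u^{\mathbf d}(1-y_u^{\mathbf d})\le\min\{y_+^d,\,1-y_-^d\}\le\min\big\{1,\ e^{1-2^it(y_+)},\ 2^{i+1}t(y_-)\big\}.$$

The squares of the right side sum over $i$ to at most $C+\log_2(t(y_-)/t(y_+))$. Because $y$ is unimodal, these logarithms sum over $u$ to at most $2w(n+1)\le W$. At most $CW$ positions contribute to $I$, and each class satisfies $\mu_i\vartheta_d^2\le B^2\Delta^2/A^2$. Hence

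$$I\le\frac{C\,W\Delta^2}{A^2}\le Cw\Delta^{3/2}.$$

For all but a vanishing fraction of the graphs, the perturbed channel gives probability at least $1/2$ to the erasure patterns that cause a waterfall failure and have log-likelihood ratio at most $M(I+o(1))$. For these graphs $P_W\ge\frac12e^{-M(I+o(1))}$. ∎

## VII. Conclusions and Future Work

Within the class of Section II, and under the conditions on $L$ and $l$ in Theorem 2, the best waterfall exponent near capacity is of order $wM\Delta^{3/2}$. Capacity-approaching thresholds are therefore compatible with a scaling better than (1). Optimizing the degrees gains a factor of order $\Delta^{-1/2}$ over a quadratic law. Optimizing the coupling pattern at a given width gains at most a further constant factor.

The results have several limits. We have not optimized the constants, so Theorem 1 does not show a gain at practical values of $M$. The gain concerns the constraint length, and we claim none in decoding latency. Theorem 2 is asymptotic in $M$ for a fixed ensemble, and it does not cover protographs, punctured bits, or degree distributions that vary along the chain.

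It would be interesting to know whether the exponent $3/2$ limits the peeling decoder on every unpunctured banded parity-check matrix. The best constant in the exponent and the extension to other channels also remain open.

## Appendix A: Proof of Lemma 3

Only the check positions $1,\dots,L+w-1$ matter. Give every socket an independent uniform label in $[0,1]$. For each $k$ we keep a cut-off $\alpha_k$ for the variable sockets directed to $k$, and a cut-off $\beta_k$ for the check sockets at $k$. Both start at one.

A socket is *live* until it is paired. A live socket is *light* if it belongs to a known variable node, or if it is the only live socket of its check node. While a light socket exists, we pick one without looking at the labels. We pair it with the live socket of largest label on the opposite side at the same check position, and lower the cut-off of that side to this label. If the light socket was a check socket, the variable node of its partner becomes known.

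Given the history, the labels of the live sockets are independent and uniform below their cut-offs. Each partner is therefore uniformly distributed, and the procedure runs the PD while it reveals the random bijections.

Let $N_k$ be the number of live sockets on each side at position $k$. A step at $k$ multiplies $\alpha_k\beta_k$ by the maximum of $N_k$ independent uniform variables, independently of the past. The successive values of $\alpha_k\beta_k$ are thus distributed as decreasing uniform order statistics. With probability tending to one,

$$\alpha_k\beta_k=\frac{N_k}{lM}+o(1)\tag{18}$$

throughout the process.

An erased variable node whose labels all lie below their cut-offs is still unresolved, and all its sockets are live. If a check node has at least two labels below $\beta_k$, all the sockets carrying such labels are live. The law of large numbers applies to both counts. It holds uniformly in the cut-offs, because the counts are monotone and their limits are continuous. With (18), we get

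$$\alpha_k\beta_k\ge Q_k(\alpha)-o(1),\qquad\alpha_k\beta_k\ge\beta_kg(\beta_k)-o(1).\tag{19}$$

For each $k$ with $y_k>0$, choose $x_k\in(0,Q_k(y)/y_k)$ with $g(x_k)>y_k$. Consider the first step after which $\alpha_k<y_k$ or $\beta_k<x_k$ for such a $k$. By (18), this step changes the cut-off by $o(1)$. At that time $\alpha\ge y-o(1)$ in every coordinate, and $\beta_k\ge x_k-o(1)$. Dividing the two inequalities in (19) by $\alpha_k$ and $\beta_k$, respectively, gives

$$\beta_k\ge Q_k(y)/y_k-o(1)>x_k,\qquad\alpha_k\ge g(x_k)-o(1)>y_k.$$

This is a contradiction. Hence $\alpha\ge y$ when the PD stops, and every erased node whose labels all lie below $y$ is unresolved. Counting these nodes proves the lemma. ∎

## Appendix B: Proof of Corollary 1

In this appendix, $o(\cdot)$ refers to $\Delta\to0$. The assumption $p_0<1$ gives $cwM\Delta^{3/2}>\ln(L/\Delta^2)$. It follows that $Le^{-M/3}=o(1)$, that $M\Delta^{5/4}\ge1$, and that $\sqrt{LM}=o(\Delta LM)$.

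With probability $1-o(1)$, every position therefore has at most $2M$ bits, and the total numbers of bits and checks are within $o(\Delta LM)$ of their means. By Markov's inequality, the number of edges is at most four times its mean with probability at least $3/4$. Likewise, with probability at least $3/4$, the graph has probability at most $p_0$ for the event in Theorem 1. Fix a graph with all these properties.

Let $s=\lceil\Delta^{5/4}M\rceil$ and $d=\lceil\log_2(8eM/s)\rceil$. At each position, add $d$ groups of $16s$ checks, and connect every bit to one random check in each group.

If $k\le s$ bits form a stopping set of these checks, at least half of their $dk$ choices repeat an earlier choice. This has probability at most $2^{dk}(k/16s)^{dk/2}=(k/4s)^{dk/2}$. The expected number of such nonempty sets is at most

$$\sum_{k=1}^s\Big[\frac{2eM}k\Big(\frac k{4s}\Big)^{d/2}\Big]^k\le\sum_{k\ge1}4^{-k}<1.$$

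We can thus choose the added checks at each position so that they resolve any $s$ erasures there. The PD on the enlarged graph then has $P_B\le p_0$.

We have added $O(\ln(1/\Delta))$ edges per bit and $16sd=o(\Delta M)$ checks per position. Since $(L+w-1)/L\le1+\Delta$, the ratio of checks to bits is at most $(1+\Delta)(\epsilon+\Delta)+o(\Delta)\le\epsilon+3\Delta$. ∎
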